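# A short proof of a corrected limit theorem for partially linear estimation using sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshida (2016) fits a partial linear model by alternating sliced inverse regression with convex M-estimation, and states that each iterate is asymptotically normal with the usual sandwich covariance. We show that this statement is false, even for least squares with normal errors, and we give a short proof of a corrected one. Whenever the previous iterate and the estimated directions are $\sqrt n$-consistent, we obtain the first-order expansion of the next iterate under Yoshida's conditions on the loss. Asymptotic normality after any fixed number of iterations follows for an asymptotically linear initial estimator and a fixed number of slices, under moment, eigenvalue and density conditions. One elementary lemma on monotone functions handles both the slicing and the minimizations.

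**Mathematics Subject Classification.** 62F12, 62J02.

**Keywords and phrases.** Asymptotic linearity, partial linear model, robust regression, sliced inverse regression, two-step estimation.

## 1. Introduction

Consider the partial linear model

$$Y=\mu+X^T\beta+g(Z)+\varepsilon,\qquad g(z)=u^T\phi(z), \tag{1.1}$$

with a real response $Y$, predictors $X\in\mathbb R^p$ and $Z\in\mathbb R^q$, and a vector $\phi$ of $K$ known basis functions. Yoshida [11] writes $u=\Theta w$ with $\Theta\in\mathbb R^{K\times d}$. His algorithm estimates $\Theta$ by the sliced inverse regression (SIR) of Li [6], updates $(\mu,w)$ and then $\beta$ by minimizing a convex loss, and repeats. His main result, Theorem 3.2 of [11], asserts that each of the two updates has the normal limit that it would have if the other parameters were known.

**That theorem is false as stated, so we cannot prove it in its printed form.** Section 4.1 gives a counterexample to both of its conclusions. The error occurs in the derivation of equation (A.3) of [11], where scores at estimated residuals are replaced by scores at true residuals. On average each score changes by order $n^{-1/2}$. There are $n$ of them, each with weight $n^{-1/2}$, so the total change does not vanish. We retain it, prove the resulting limit theorem, and recover the printed limits under orthogonality conditions.

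That a first estimation step can affect a later one is well known; see Newey and McFadden [7], and Kim *et al.* [4] for dimension reduction. Remark 2.2 of [11] also warns that standard errors may be underestimated. We know of no other proof or correction of the theorem itself.

The argument in [11] uses a quadratic expansion of the criterion, the results of Pollard [8] and Knight [5] on convex processes, the consistency of SIR, and eigenvector perturbation theory [10]. A repair along standard lines would combine the convexity lemmas of Hjort and Pollard [2] with empirical process theory for slices that depend on the data, as in Portier [9]. Our simplification comes from noting that the derivative of a convex loss and the indicator of a half-line are both monotone. One lemma, proved by Chebyshev's inequality, therefore linearizes all three steps of the algorithm. Beyond elementary limit arguments, we use only the i.i.d. central limit theorem and the implicit function theorem.

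The devices are classical. Linearizing a monotone score by bounding it on a finite grid is the method of Bickel [1]. Locating an estimator through monotonicity along rays appears in Jurečková [3] and, for the criterion itself, in Lemma 2 of [2]. We prove the versions that we need, and we use no result of [11].

Section 2 defines the estimator and Section 3 states the results. Section 4 contains the counterexample and treats the usual losses. Section 5 discusses the scope of the results. The two theorems are proved in the Appendix.

## 2. Estimation

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be i.i.d. copies of $(Y,X,Z)$. As in [11], the dimensions $K$ and $d$ are fixed and the reduced model is exact:

$$Y=\mu+X^T\beta+w^T\Theta^T\phi+\varepsilon,\qquad \phi=\phi(Z). \tag{2.1}$$

In [11] the error is independent of $(X,Z)$. Our assumptions allow some dependence.

Let $\rho:\mathbb R\to\mathbb R$ be convex, and let $\beta_{(0)}$ be an initial estimator. Step $t\ge1$ first computes an estimator $\Theta_{(t)}$ from the pairs $(Y_i-X_i^T\beta_{(t-1)},\phi_i)$. It then takes any measurable minimizers

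$$(\mu_{(t)},w_{(t)})\in\operatorname*{argmin}_{\mu',w'}\sum_{i=1}^n\rho\big(Y_i-\mu'-X_i^T\beta_{(t-1)}-\phi_i^T\Theta_{(t)}w'\big), \tag{2.2}$$

$$\beta_{(t)}\in\operatorname*{argmin}_{\beta'}\sum_{i=1}^n\rho\big(Y_i-\mu_{(t)}-X_i^T\beta'-\phi_i^T\Theta_{(t)}w_{(t)}\big). \tag{2.3}$$

The initial estimator recommended in [11] minimizes the same loss jointly over $(\mu,u,\beta)$ in (1.1). We call it the *unrestricted estimator*.

To define SIR, put $e=Y-X^T\beta$ and fix cut points $-\infty=c_0<c_1<\dots<c_H=\infty$, where $H\ge2$. Let

$$p_\ell=P(c_{\ell-1}<e\le c_\ell),\qquad m_\ell=E[\phi\mid c_{\ell-1}<e\le c_\ell]-E\phi,$$

$$\Lambda=\sum_{\ell=1}^Hp_\ell m_\ell m_\ell^T,\qquad G=\operatorname{Cov}[\phi].$$

Then $\Theta=[\theta_1,\dots,\theta_d]$, where the $\theta_j$ are $G$-orthogonal solutions of

$$\Lambda\theta_j=\lambda_jG\theta_j,\qquad \|\theta_j\|=1,\qquad \lambda_1\ge\dots\ge\lambda_K. \tag{2.4}$$

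The estimator $\Theta_{(t)}$ is defined in the same way from sample averages, with $Y_i-X_i^T\beta_{(t-1)}$ in place of $e_i$. The signs of its columns are aligned with those of $\Theta$. This convention does not affect $\mu_{(t)}$, $\beta_{(t)}$ or the fitted curve.

**Remark 2.1.** The linearity condition A1 of [11] serves to justify (2.1), by the argument of Li [6]. Suppose that $\varepsilon$ is independent of $Z$, that $u$ lies in the span of a $K\times d$ matrix $\Theta^\circ$, and that $E[\phi\mid\Theta^{\circ T}\phi]$ is affine. Then $E[\phi\mid\Theta^{\circ T}\phi]-E\phi$ lies in the span of $G\Theta^\circ$, and by iterated conditioning so does every $m_\ell$. If $G$ is positive definite and $\lambda_d>0$, then $\Theta$ and $\Theta^\circ$ have the same span, so $u=\Theta w$ for some $w$. We make no further use of this condition.

## 3. Theoretical result

Write $E_*$ for conditional expectation given $(X,Z)$. For a function $\xi$ of one observation, put $\mathbb G_n[\xi]=n^{-1/2}\sum_i(\xi_i-E\xi)$. Define

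$$V=(1,\phi^T)^T,\qquad T=(1,\phi^T\Theta)^T,\qquad W=(1,\phi^T,X^T)^T,$$

and the scaled errors

$$a_t=\sqrt n\begin{bmatrix}\mu_{(t)}-\mu\\ w_{(t)}-w\end{bmatrix},\qquad b_t=\sqrt n(\beta_{(t)}-\beta),\qquad v_t=\sqrt n(\Theta_{(t)}-\Theta)w.$$

All limits are taken as $n\to\infty$ with $t$ fixed. We begin with the SIR step.

**Assumptions A.** The matrices $\Theta$ and $\Theta_{(t)}$ are given by SIR as in Section 2, and:

- **A1.** $E\|\phi\|^4<\infty$, $E\|X\|^2<\infty$, $G$ is positive definite, and every $p_\ell$ is positive.
- **A2.** Each of $\lambda_1,\dots,\lambda_d$ is a simple eigenvalue in (2.4).
- **A3.** Given $(X,Z)$, the error has a continuous density bounded by a nonrandom constant.

**Assumption B.** $\beta_{(t-1)}=\beta+O_P(n^{-1/2})$.

Let $f$ be the conditional density of $e$ given $(X,Z)$. Let $M$ be the vector obtained by stacking $\phi$, the distinct entries of $\phi\phi^T$, and $VI(e\le c_\ell)$ for $1\le\ell<H$. Let $\Gamma$ be the matrix whose corresponding blocks are $0$, $0$ and $E[f(c_\ell)VX^T]$. Since $\Lambda$ and $G$ are functions of $EM$, equation (2.4) defines a map $F$ with $\Theta=F(EM)$.

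**Theorem 3.1.** *Under Assumptions A and B, the map $F$ has a derivative $F'$ at $EM$, and*

$$\sqrt n(\Theta_{(t)}-\Theta)=F'\big(\mathbb G_n[M]+\Gamma b_{t-1}\big)+o_P(1). \tag{3.1}$$

*In particular, $\Theta_{(t)}=\Theta+O_P(n^{-1/2})$.*

The linear map $F'$ is given explicitly in (A.4) below.

For the minimization steps we need one definition. Let $h(r)=h(r;Y,X,Z)$ be nondecreasing in $r\in\mathbb R$, and put $\Delta(r)=h(r)-h(0)$. We say that $h$ *has slope* $\omega=\omega(X,Z)$ if there are constants $C,r_0>0$ such that, almost surely,

$$\begin{aligned}
&|E_*\Delta(r)|\le C|r|, && E_*[\Delta(r)^2]\le C &&\text{for } |r|\le r_0,\\
&E_*\Delta(r)/r\to\omega, && E_*[\Delta(r)^2]\to0 &&\text{as } r\to0.
\end{aligned} \tag{3.2}$$

In that case $0\le\omega\le C$. Let $\psi(x)$ be a subgradient of $\rho$ at $x$. The function $\psi$ is nondecreasing.

**Assumptions C.**

- **C1.** $E_*\psi(\varepsilon)=0$, and both $W$ and $\psi(\varepsilon)W$ are square integrable.
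- **C2.** The function $r\mapsto\psi(\varepsilon+r)$ has a slope $\omega$.
- **C3.** The matrices $J_{TT}$ and $J_{XX}$ are positive definite, where $J_{PQ}=E[\omega PQ^T]$ for random vectors $P,Q$.

**Theorem 3.2.**

(i) *Suppose that Assumptions B and C hold and that $\Theta_{(t)}=\Theta+O_P(n^{-1/2})$, by any method of estimation. Then*

$$J_{TT}\,a_t=\mathbb G_n[\psi(\varepsilon)T]-J_{TX}\,b_{t-1}-J_{T\phi}\,v_t+o_P(1), \tag{3.3}$$

$$J_{XX}\,b_t=\mathbb G_n[\psi(\varepsilon)X]-J_{XT}\,a_t-J_{X\phi}\,v_t+o_P(1). \tag{3.4}$$

*In particular, $\mu_{(t)}$, $w_{(t)}$ and $\beta_{(t)}$ are $\sqrt n$-consistent.*

(ii) *Suppose that Assumptions A and C hold and that $b_0=\mathbb G_n[\eta_0]+o_P(1)$, where $\eta_0$ is centered and square integrable. Define recursively*

$$\begin{aligned}
\zeta_t&=\{F'(M-EM+\Gamma\eta_{t-1})\}\,w,\\
\xi_t&=J_{TT}^{-1}\{\psi(\varepsilon)T-J_{TX}\eta_{t-1}-J_{T\phi}\zeta_t\},\\
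\eta_t&=J_{XX}^{-1}\{\psi(\varepsilon)X-J_{XT}\xi_t-J_{X\phi}\zeta_t\}.
\end{aligned} \tag{3.5}$$

*Then, for every fixed $t\ge1$,*

$$\begin{bmatrix}a_t\\ b_t\end{bmatrix}\xrightarrow{D}N\left(0,\operatorname{Cov}\begin{bmatrix}\xi_t\\ \eta_t\end{bmatrix}\right).$$

*If $J_{WW}$ is positive definite, the unrestricted estimator satisfies the condition on $b_0$, with $\eta_0$ equal to the last $p$ coordinates of $J_{WW}^{-1}\psi(\varepsilon)W$.*

For comparison, the limits asserted in [11] are

$$a_t\xrightarrow{D}N\big(0,\;J_{TT}^{-1}E[\psi(\varepsilon)^2TT^T]J_{TT}^{-1}\big), \tag{3.6}$$

$$b_t\xrightarrow{D}N\big(0,\;J_{XX}^{-1}E[\psi(\varepsilon)^2XX^T]J_{XX}^{-1}\big). \tag{3.7}$$

The factors are described there as covariance matrices. In (3.6) they must be read as second moments, because $T$ has a constant coordinate and $\operatorname{Cov}[T]$ is singular. Our counterexample refutes (3.7) under either reading.

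**Corollary 3.3.** *Assume the conditions of Theorem 3.2(i). If $J_{TX}b_{t-1}+J_{T\phi}v_t=o_P(1)$, then (3.6) holds. If $E[\omega X]=0$ and $E[\omega X\phi^T]=0$, then (3.7) holds.*

Indeed, in each case only the first term on the right of (3.3) or (3.4) remains, and the central limit theorem applies. The second case includes a centered $X$ when $X$, $Z$ and $\varepsilon$ are mutually independent.

**Remark 3.4.** The conditions on the loss in [11] imply Assumptions C. There $\varepsilon$ is independent of $(X,Z)$, $E|\psi(\varepsilon)|^{2+\gamma}<\infty$ for some $\gamma>0$, and $\Psi(s)=E\rho(\varepsilon-s)$ is twice continuously differentiable near its minimizer $0$. Moreover,

$$R(r)=\rho(\varepsilon+r)-\rho(\varepsilon)-r\psi(\varepsilon)\quad\text{satisfies}\quad E[R(r)^2]=o(r^2).$$

This is condition C4 of [11] with a misprinted sign corrected; as printed, it fails even for squared loss.

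Let $\Delta(r)=\psi(\varepsilon+r)-\psi(\varepsilon)$. The subgradient inequalities at $\varepsilon$ and $\varepsilon+r$ give $0\le r\Delta(r)\le R(2r)$, so $E[\Delta(r)^2]\to0$. Taking expectations in the subgradient inequality gives $E\psi(\varepsilon+r)=-\Psi'(-r)$ for small $r$. Thus $E\psi(\varepsilon)=0$, and (3.2) holds with $\omega=\Psi''(0)$. The second moments of $W$ and the inverses in C3 are presupposed in [11].

Theorem 3.2(i) therefore needs only the hypotheses of [11] and the rate for $\Theta_{(t)}$ asserted there.

## 4. Example

### 4.1. Mean regression and the counterexample

For $\rho(x)=x^2/2$ we have $\psi(x)=x$ and $\Delta(r)=r$, so C2 holds with $\omega=1$.

Let $Z$ be uniform on $[0,1]^2$. Take $K=2$, $d=1$ and the thin plate basis

$$\phi_k(z)=\|z-\kappa_k\|^2\log\|z-\kappa_k\|,\qquad \kappa_1=(\tfrac14,\tfrac14),\quad\kappa_2=(\tfrac34,\tfrac34).$$

Let $U$ and $\varepsilon$ be standard normal, with $Z,U,\varepsilon$ independent. Put $\mathbf 1=(1,1)^T$, $\theta=\mathbf 1/\sqrt2$ and

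$$S=\theta^T\phi,\qquad X=1+S+U,\qquad Y=X+S+\varepsilon. \tag{4.1}$$

**Proposition 4.1.** *In model (4.1), with squared loss and the unrestricted initial estimator, Assumptions A, B and C of [11] hold (with the sign correction of Remark 3.4). For every fixed $t\ge1$,*

$$a_t\xrightarrow{D}N(0,J_{TT}^{-1}+\mathbf 1\mathbf 1^T),\qquad b_t\xrightarrow{D}N(0,1).$$

*Both (3.6) and (3.7) fail.*

*Proof.* We first check the assumptions. Each $\phi_k$ is twice continuously differentiable except at its own knot. Hence $1,\phi_1,\phi_2$ are linearly independent on the square, and $G$ and $J_{WW}$ are positive definite.

Reflection through the center of the square exchanges $\phi_1$ and $\phi_2$. Therefore $E[\phi\mid S]=\theta S$, which is the linearity condition, and $G\theta$ is a multiple of $\theta$. Since $e=S+\varepsilon$, the matrices $\Lambda$ and $\operatorname{Cov}[E(\phi\mid e)]$ are multiples of $\theta\theta^T$. They are nonzero because

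$$\operatorname{Cov}(S,I(e\le c))=\operatorname{Cov}(S,\Phi(c-S))<0,$$

where $\Phi$ is the standard normal distribution function. So $\Theta=\theta$ with or without slicing, $\lambda_1>\lambda_2=0$, and $(\mu,w,\beta)=(0,1,1)$.

The curve $E[\phi\mid e=s]=E[\phi\,\Phi'(s-S)]/E[\Phi'(s-S)]$ is smooth because $\phi$ is bounded. The conditions on the loss hold because $\Psi(s)=(1+s^2)/2$, $R(r)=r^2/2$ and $\varepsilon$ is normal. Thus Assumptions A and C of both papers hold. Theorem 3.2(ii) gives Assumption B at every step.

We now compute the limits. The unrestricted estimator has scaled error $J_{WW}^{-1}\mathbb G_n[\varepsilon W]+o_P(1)$. Since $U$ is a linear combination of the coordinates of $W$ and $E[UW^T]=(0,0,0,1)$, its last coordinate is $b_0=\mathbb G_n[\varepsilon U]+o_P(1)$.

Next, $X=\mathbf 1^TT+U$. Put $k=E[(1+S)^2]>0$. Subtracting $\mathbf 1^T$ times (3.3) from (3.4) gives

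$$(1+k)b_t=k\,b_{t-1}+\mathbb G_n[\varepsilon U]+o_P(1). \tag{4.2}$$

By induction, $b_t=\mathbb G_n[\varepsilon U]+o_P(1)$, which has limit $N(0,1)$. The variance asserted in (3.7) is $1/(1+k)$, or $1/(1+\operatorname{Var}S)$ under the covariance reading. Both are smaller than $1$.

Finally, $J_{T\phi}=E[TS]\theta^T$. Since $\Theta_{(t)}$ and $\theta$ are unit vectors, $\theta^Tv_t=-\sqrt n\|\Theta_{(t)}-\theta\|^2/2=o_P(1)$. Thus (3.3) becomes

$$a_t=J_{TT}^{-1}\mathbb G_n[\varepsilon T]-\mathbf 1\,\mathbb G_n[\varepsilon U]+o_P(1).$$

The two terms are uncorrelated. The limiting covariance is therefore $J_{TT}^{-1}+\mathbf 1\mathbf 1^T$, whereas (3.6) gives $J_{TT}^{-1}$. □

**Remark 4.2.** Equation (4.2) uses only the $\sqrt n$-consistency of $\Theta_{(t)}$. The failure of (3.7) therefore occurs for every version of SIR with that rate. It can also be seen directly when $d=K$: the unrestricted least squares fit is then a fixed point of (2.2) and (2.3), so $\beta_{(t)}=\beta_{(0)}$.

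**Remark 4.3.** Assumption B alone does not yield any limit law. Add $(-1)^n/\sqrt n$ to the initial estimator above. Assumption B still holds, but (4.2) gives

$$b_1=\mathbb G_n[\varepsilon U]+(-1)^n\frac{k}{1+k}+o_P(1),$$

which does not converge in distribution. Some further condition on $b_0$, such as that of Theorem 3.2(ii), is unavoidable.

### 4.2. Quantile regression

For the check loss at level $\tau$, we have $\psi(x)=\tau-I(x<0)$. Suppose that A3 holds, with conditional error density $f_\varepsilon$. Then $E_*\Delta(r)=\int_{-r}^0f_\varepsilon(s)\,ds$ and $\Delta(r)^2=|\Delta(r)|$. Hence C2 holds with $\omega=f_\varepsilon(0)$. The centering in C1 says that the conditional $\tau$-quantile of $\varepsilon$ is zero. No moment of $\varepsilon$ is needed.

### 4.3. M-type robust regression

For Huber's loss with cutoff $c$, we may take $\psi(x)=\max\{-c,\min(x,c)\}$, so that $|\Delta(r)|\le|r|$. If $P(|\varepsilon|=c)=0$, dominated convergence gives C2 with $\omega=P(|\varepsilon|<c\mid X,Z)$.

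## 5. Discussion

The $\sqrt n$ rate claimed in [11] for the two updates is correct whenever their inputs have that rate. The limiting covariance must in general include the errors of those inputs, as in (3.5).

Our treatment of SIR uses conditions that are not listed in [11]: a fixed number of slices, fourth moments of $\phi$, simple eigenvalues, and an error density. Without simple eigenvalues, (2.4) does not determine the columns of $\Theta$. The density condition takes the place of the smoothness assumption on $E[\phi\mid e]$ in [11]. Remark A.3 covers a fixed number of slices cut at sample quantiles. For a growing number of slices, or for another dimension reduction method, Theorem 3.2(i) applies once the rate of $\Theta_{(t)}$ is known, but we do not prove that rate. We make no claim about $t\to\infty$, growing $K$, a data-driven $d$, or composite quantile regression.

## Appendix

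In the first lemma, $V$ and $W$ may be any square integrable vector functions of $(X,Z)$.

**Lemma A.1.** *If $h$ has slope $\omega$, then for any random vectors $s_n=O_P(1)$, which may depend on the whole sample,*

$$\frac1{\sqrt n}\sum_{i=1}^nV_i\big\{h_i(W_i^Ts_n/\sqrt n)-h_i(0)\big\}=E[\omega VW^T]s_n+o_P(1).$$

*Proof.* By taking coordinates and their positive and negative parts, we may assume that $V$ is a nonnegative scalar. For a square integrable scalar function $R$ of $(X,Z)$, we claim that

$$L_n(R):=n^{-1/2}\sum_iV_i\Delta_i(R_i/\sqrt n)\xrightarrow{P}E[\omega VR]. \tag{A.1}$$

Put $\bar R=RI(|R|\le r_0\sqrt n)$. Then $L_n(R)=L_n(\bar R)$ outside an event of probability at most $nP(|R|>r_0\sqrt n)$, which tends to $0$ because $ER^2<\infty$. By (3.2) and dominated convergence, with bounds $CV|R|$ and $CV^2$,

$$EL_n(\bar R)=E\big[V\sqrt n\,E_*\Delta(\bar R/\sqrt n)\big]\to E[\omega VR],$$

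$$\operatorname{Var}L_n(\bar R)\le E\big[V^2E_*[\Delta(\bar R/\sqrt n)^2]\big]\to0.$$

Chebyshev's inequality gives (A.1).

Now cover the ball $\|s\|\le m$ by finitely many balls of radius $\delta$. If $s$ lies in the one with center $s'$, monotonicity gives

$$L_n(W^Ts'-\delta\|W\|)\le L_n(W^Ts)\le L_n(W^Ts'+\delta\|W\|).$$

Applying (A.1) to these finitely many bounds, we get

$$\sup_{\|s\|\le m}\big|L_n(W^Ts)-E[\omega VW^T]s\big|\le2\delta E[\omega V\|W\|]+o_P(1).$$

The lemma follows because $\delta$ and $m$ are arbitrary and $s_n=O_P(1)$. □

**Lemma A.2.** *Assume C1 and C2. Let $\gamma_n=O_P(1)$ be random vectors and $B_n$ random matrices with $B_n\xrightarrow{P}B$, where $B$ is nonrandom and $A=B^TJ_{WW}B$ is positive definite. If $\hat x$ minimizes*

$$Q(x)=\sum_i\rho\big(\varepsilon_i-W_i^T(\gamma_n+B_nx)/\sqrt n\big),$$

*then $\hat x=x^*+o_P(1)$, where*

$$Ax^*=B^T\big(\mathbb G_n[\psi(\varepsilon)W]-J_{WW}\gamma_n\big). \tag{A.2}$$

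*Proof.* By C1, $x^*=O_P(1)$. A subgradient of $Q$ at $x$ is

$$D(x)=-n^{-1/2}B_n^T\sum_iW_i\,\psi\big(\varepsilon_i-W_i^T(\gamma_n+B_nx)/\sqrt n\big).$$

Since $E[\psi(\varepsilon)W]=0$, Lemma A.1 gives $D(x_n)=A(x_n-x^*)+o_P(1)$ for any random $x_n=O_P(1)$.

Fix $\delta>0$. Write $\hat x-x^*=\|\hat x-x^*\|\nu$ with $\|\nu\|=1$, and take $x_n=x^*+\delta\nu$. We have

$$0\ge Q(\hat x)-Q(x_n)\ge(\hat x-x_n)^TD(x_n).$$

On the event $\|\hat x-x^*\|>\delta$, the vector $\hat x-x_n$ is a positive multiple of $\nu$, so

$$0\ge\nu^TD(x_n)\ge\delta\lambda_{\min}(A)+o_P(1).$$

The probability of this event therefore tends to $0$. □

*Proof of Theorem 3.1.* Let $\hat M$ be the sample mean of $M$ with $e_i$ replaced by $\hat e_i=Y_i-X_i^T\beta_{(t-1)}$, so that $\Theta_{(t)}=F(\hat M)$. The inequality $\hat e_i\le c_\ell$ is equivalent to $e_i\le c_\ell+X_i^Tb_{t-1}/\sqrt n$. By A3, the function $r\mapsto I(e\le c_\ell+r)$ has slope $f(c_\ell)$. Lemma A.1 and A1 give

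$$\sqrt n(\hat M-EM)=\mathbb G_n[M]+\Gamma b_{t-1}+o_P(1)=O_P(1). \tag{A.3}$$

It remains to differentiate $F$. By A1, $(\Lambda,G)$ is a smooth function of the moment vector near $EM$. Consider the equations $(\Lambda-\lambda G)\theta=0$ and $\theta^T\theta=1$. Their Jacobian in $(\theta,\lambda)$ is nonsingular at $(\theta_j,\lambda_j)$ for $j\le d$. Indeed, suppose that $(\Lambda-\lambda_jG)x=yG\theta_j$ and $\theta_j^Tx=0$. Multiplying the first equation by $\theta_j^T$ gives $y=0$. Then A2 makes $x$ a multiple of $\theta_j$, so $x=0$.

By the implicit function theorem and the continuity of the ordered eigenvalues, $F$ is smooth near $EM$. Now (3.1) follows from (A.3). □

For an explicit formula, let $(\dot\Lambda,\dot G)$ be the derivative of $(\Lambda,G)$ in a direction $\dot M$. Differentiating (2.4) and multiplying by $\theta_k^T$ shows that the $j$th column of $F'(\dot M)$ is

$$(I_K-\theta_j\theta_j^T)\sum_{k\ne j}\frac{\theta_k^T(\dot\Lambda-\lambda_j\dot G)\theta_j}{(\lambda_j-\lambda_k)\,\theta_k^TG\theta_k}\,\theta_k. \tag{A.4}$$

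*Proof of Theorem 3.2.* Partition rows according to $W=(1,\phi^T,X^T)^T$. By (2.1) and (2.2), $a_t$ minimizes the function $Q$ of Lemma A.2 with

$$B_n=\begin{bmatrix}1&0\\0&\Theta_{(t)}\\0&0\end{bmatrix},\qquad \gamma_n=\begin{bmatrix}0\\v_t\\b_{t-1}\end{bmatrix}.$$

Here $B^TW=T$, so (A.2) gives (3.3), and $a_t=O_P(1)$. By (2.3), $b_t$ minimizes $Q$ with $(B_n,\gamma_n)$ replaced by

$$B_n'=\begin{bmatrix}0\\0\\I_p\end{bmatrix},\qquad \gamma_n'=B_na_t+\begin{bmatrix}0\\v_t\\0\end{bmatrix}.$$

Since $B_na_t=Ba_t+o_P(1)$, equation (A.2) now gives (3.4). This proves (i).

For (ii), suppose that $b_{t-1}=\mathbb G_n[\eta_{t-1}]+o_P(1)$ with $\eta_{t-1}$ centered and square integrable. Then Assumption B holds, and (3.1), (3.3) and (3.4) give in turn

$$v_t=\mathbb G_n[\zeta_t]+o_P(1),\qquad a_t=\mathbb G_n[\xi_t]+o_P(1),\qquad b_t=\mathbb G_n[\eta_t]+o_P(1).$$

The three functions are centered and square integrable. By induction these expansions hold for every fixed $t$, and the central limit theorem gives the stated limit. The assertion about the unrestricted estimator is Lemma A.2 with $B_n$ the identity and $\gamma_n=0$. □

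**Remark A.3.** Suppose that each finite cut point $c=c_\ell$ is replaced by the sample quantile $\hat c$ of the $\hat e_i$ at level $P(e\le c)$, and that $Ef(c)>0$. For $x_n=O_P(1)$, Lemma A.1 gives

$$\frac1{\sqrt n}\sum_i\Big\{V_iI(\hat e_i\le c+x_n/\sqrt n)-E[VI(e\le c)]\Big\}=\mathbb G_n[VI(e\le c)]+E[f(c)VX^T]b_{t-1}+E[f(c)V]x_n+o_P(1).$$

Let $x^*$ be the value of $x_n$ at which the first coordinate on the right, without its remainder, is zero. Taking $x_n=x^*\pm\delta$ for arbitrary $\delta>0$ shows that $\sqrt n(\hat c-c)=x^*+o_P(1)$. Now substitute $x_n=\sqrt n(\hat c-c)$. Theorems 3.1 and 3.2 then hold with the same $F'$, and with $V$ replaced by $V-E[f(c_\ell)V]/Ef(c_\ell)$ in the blocks of $M$ and $\Gamma$ belonging to $c_\ell$. For an observed response, this effect of random slices was found by Portier [9].

## References

[1] P.J. Bickel, One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* **70** (1975) 428–434.

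[2] N.L. Hjort and D. Pollard, Asymptotics for minimisers of convex processes. Preprint (1993), arXiv:1107.3806.

[3] J. Jurečková, Asymptotic relations of M-estimates and R-estimates in linear regression model. *Ann. Statist.* **5** (1977) 464–472.

[4] K. Kim, B. Li, Z. Yu and L. Li, On post dimension reduction statistical inference. *Ann. Statist.* **48** (2020) 1567–1592.

[5] K. Knight, Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26** (1998) 755–770.

[6] K.C. Li, Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** (1991) 316–327.

[7] W.K. Newey and D. McFadden, Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Vol. 4. North-Holland, Amsterdam (1994) 2111–2245.

[8] D. Pollard, Asymptotics for least absolute deviation regression estimators. *Econ. Theory* **7** (1991) 186–199.

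[9] F. Portier, An empirical process view of inverse regression. *Scand. J. Statist.* **43** (2016) 827–844; arXiv:1409.0752.

[10] D. Tyler, Asymptotic inference for eigenvectors. *Ann. Statist.* **9** (1981) 725–736.

[11] T. Yoshida, Partially linear estimation using sufficient dimension reduction. *ESAIM: PS* **20** (2016) 1–17.
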